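\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\relint}{rel\,int}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diam}{diam}

\title{A Parallelogram Identity for Covered Intervals\\
in Gomory and Johnson's Infinite Group Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the additive edge theorem of Hong, K\"oppe, and Zhou,
on which their grid-free extremality test rests. The proof uses a four-point
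identity in place of all regularity results for perturbation functions, and it
needs no continuity assumption at the origin.
\end{abstract}

\noindent\textbf{Keywords:} integer programming; cut-generating functions;
functional equations

\noindent\textbf{AMS Subject Classification:} 90C10; 39B22

\section{Introduction}

Suppose that $\theta(x)+\theta(y)-\theta(x+y)$ tends to zero whenever $(x,y)$
approaches a horizontal segment $y=t$ from above. Does $\theta(x+t)-\theta(x)$
have to be constant along the segment? If $\theta$ is piecewise continuous,
one passes to the limit in each term and the answer is yes. We show that the
answer is yes for every function $\theta\colon\R\to\R$, by a simple
cancellation.

The question comes from the 1-row model of Gomory and Johnson \cite{GJ} for
cutting planes in integer optimization; see \cite{survey} for a survey. Fix
$f\in\R\setminus\Z$, and for any $\theta\colon\R\to\R$ write
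\[
  \Delta\theta(x,y)=\theta(x)+\theta(y)-\theta(x+y).
\]
A $\Z$-periodic function $\pi\colon\R\to\R$ is \emph{minimal valid} if, for all
$x,y\in\R$,
\begin{equation}\label{eq:minimal}
  \pi(0)=0,\qquad \pi(x)\ge0,\qquad \pi(x)+\pi(f-x)=1,\qquad
  \Delta\pi(x,y)\ge0 .
\end{equation}
In particular $0\le\pi\le1$. We call $\theta$ an \emph{effective perturbation}
of $\pi$ if both $\pi+\epsilon\theta$ and $\pi-\epsilon\theta$ are minimal
valid for some $\epsilon>0$. The function $\pi$ is \emph{extreme} when its only
effective perturbation is $0$.

To test a piecewise linear $\pi$ for extremality, one looks for intervals on
which every effective perturbation must be affine. Two-dimensional regions
where $\Delta\pi$ vanishes supply the first such intervals. Segments on which
$\Delta\pi$ vanishes, possibly only as a one-sided limit, then carry the
property to further intervals. This second step is the \emph{additive edge
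theorem}, the central result that Hong, K\"oppe, and Zhou prove in support of
their software \cite[Theorem 6.3]{V}. Its apparent difficulty is that an
effective perturbation of a discontinuous $\pi$ need not have one-sided limits
\cite{VI}.

\medskip
For rational breakpoints, the theorem goes back to Basu, Hildebrand, and
K\"oppe \cite[Lemma 4.5]{I}. We know of two proofs for arbitrary breakpoints,
and both begin by establishing regularity of the perturbation. The proof in
\cite{V} assumes that $\pi$ is continuous from one side at the origin. It uses
the Gomory--Johnson Interval Lemma to strengthen a continuity theorem of Dey,
Richard, Li, and Miller \cite{DRLM} to a Lipschitz estimate. From this it
obtains one-sided limits, and it then treats translations and reflections in
turn. K\"oppe and Zhou \cite[Theorem 3.3]{VI} removed the assumption at the
origin. They keep the last step and obtain the limits from a separate theorem
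\cite[Theorem 3.1]{VI}, which is proved by a telescoping estimate and a case
analysis of tangent cones. The later structure theory in \cite{VII} again
assumes one-sided continuity.

We prove the theorem in the general form of \cite{VI}, without any regularity
step. The alternating sum of $\Delta\theta$ over the corners of a suitable
parallelogram does not change when the parallelogram slides along the segment.
Three of the corners contribute nothing in the limit, so $\Delta\theta$ is
constant on the segment. The argument uses neither the Interval Lemma nor
continuity, one-sided limits, or even boundedness of $\theta$. It handles
horizontal, vertical, and diagonal segments at once.

Mixed differences of this kind are classical. They appear in the parallelogram
rule for the wave equation and in the study of sums of ridge functions
\cite{DS}. The closest use in the present setting is in the proof of
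\cite[Proposition 3.2]{VI}, where one of the three terms of $\Delta\theta$ is
cancelled by comparing two points with the same value of $x+y$. Our
simplification comes from cancelling two terms together, with one corner placed
on the segment itself.

\medskip
Section~\ref{s:complex} fixes notation. Section~\ref{s:covered} proves the
additive edge theorem (Theorem~\ref{thm:edge}). Its entire proof consists of
Lemmas~\ref{lem:slack} and~\ref{lem:identity},
Proposition~\ref{prop:constant}, and a short deduction. That section also
recovers the other results of \cite[section 6]{V}. In Section~\ref{s:test} we
deduce the correctness of the extremality test of \cite[section 7]{V}. No
result from the cited papers is used in any proof.

\section{Piecewise linear functions and the complex $\Delta\cP$}
\label{s:complex}

Our notation follows \cite{I,V}. Let $B\supseteq\Z$ be a discrete
$\Z$-periodic set of \emph{breakpoints}. The complex $\cP$ consists of the
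points of $B$ and the closed intervals between consecutive points of $B$.
Throughout, $\pi$ is a minimal valid function that is \emph{piecewise linear
over $\cP$}, that is, affine on each component of $\R\setminus B$. It may jump
on either side of any breakpoint.

Put $p_1(x,y)=x$, $p_2(x,y)=y$, $p_3(x,y)=x+y$, and
$(\sigma_1,\sigma_2,\sigma_3)=(1,1,-1)$. Any two of the forms $p_m$ are
linearly independent, and
\begin{equation}\label{eq:three}
  \Delta\theta=\sum_{m=1}^3\sigma_m\,(\theta\circ p_m).
\end{equation}
The lines $p_m=t$, for $m\in\{1,2,3\}$ and $t\in B$, cut the plane into convex
polygons. These polygons, their edges, and their vertices are the \emph{faces}
of the complex $\Delta\cP$. On the relative interior of a face $G$ the function
$\Delta\pi$ is affine, and $\Delta\pi_G$ denotes its affine extension to $G$.
A face $F$ is \emph{additive} if there is a face $G\supseteq F$ with
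$\Delta\pi_G=0$ on $F$. For an edge $F$, the face $G$ is either $F$ itself or
one of the two polygons adjacent to $F$.

\section{Directly and indirectly covered intervals}\label{s:covered}

We start from a standard inequality, which underlies \cite[Lemma 2.7]{I} and
\cite[Lemma 6.1]{V}.

\begin{lemma}\label{lem:slack}
Let $\theta$ be $\pi$ or an effective perturbation of $\pi$. Then there is an
$\epsilon>0$ such that $\epsilon|\theta|\le\pi$ and
$\epsilon|\Delta\theta|\le\Delta\pi$ everywhere.
\end{lemma}

\begin{proof}
For $\theta=\pi$ take $\epsilon=1$. Otherwise the two inequalities say that
$\pi\pm\epsilon\theta$ are nonnegative and subadditive.
\end{proof}

The next identity is our only tool. Given $\{i,j,k\}=\{1,2,3\}$, define
$d,e\in\R^2$ by
\[
  p_i(d)=0,\qquad p_j(e)=0,\qquad p_k(d)=p_k(e)=1 .
\]

\begin{lemma}[Parallelogram identity]\label{lem:identity}
Let $\theta\colon\R\to\R$ be arbitrary, let $w\in\R^2$ and $h\in\R$, and put
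$t=p_k(w)$. Then
\begin{multline}\label{eq:identity}
  \Delta\theta(w)-\Delta\theta(w+hd)-\Delta\theta(w+he)+\Delta\theta(w+hd+he)\\
  =\sigma_k\bigl(\theta(t)-2\theta(t+h)+\theta(t+2h)\bigr).
\end{multline}
\end{lemma}

\begin{proof}
Substitute \eqref{eq:three}. The terms $\theta\circ p_i$ cancel in pairs
because $p_i(d)=0$, and the terms $\theta\circ p_j$ cancel in pairs because
$p_j(e)=0$. At the four points, $p_k$ takes the values $t$, $t+h$, $t+h$,
$t+2h$.
\end{proof}

For two-dimensional additive faces, the identity yields the following form of
the Interval Lemma \cite[Theorem 6.2]{V}. We will need it only in
Section~\ref{s:test}.

\begin{theorem}\label{thm:direct}
Let $F$ be a two-dimensional additive face of $\Delta\cP$, and let $\theta$ be
$\pi$ or an effective perturbation of $\pi$. Then $\theta$ is affine on each of
the intervals $\intr p_m(F)$, $m=1,2,3$, and the three slopes agree.
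\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slack}, $\theta$ is bounded and $\Delta\theta=0$ on
$\intr F$. Fix $k$. By \eqref{eq:identity}, each point of $\intr p_k(F)$ is
interior to a short closed interval $J$ such that
$2\theta(t+h)=\theta(t)+\theta(t+2h)$ whenever $t,t+2h\in J$. Subtract an
affine function from $\theta$ to obtain a function $\varphi$ that vanishes at
both ends of $J$. Any $x\in J$ is the midpoint of the nearer end and some
$x'\in J$, so $2\varphi(x)=\varphi(x')$. Hence
$2\sup_J|\varphi|\le\sup_J|\varphi|<\infty$, which gives $\varphi=0$ on $J$.
Thus $\theta$ is locally affine on $\intr p_k(F)$, and so it is affine there,
with some slope $c_k$. On $\intr F$ the zero function $\Delta\theta$ has
gradient $(c_1-c_3,\,c_2-c_3)$, so $c_1=c_2=c_3$.
\end{proof}

We turn to edges. The following is \cite[Theorem 6.3]{V} without its
hypothesis of one-sided continuity, that is, \cite[Theorem 3.3]{VI}.

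\begin{theorem}[Additive edge theorem]\label{thm:edge}
Let $\pi$ be a minimal valid function, piecewise linear over $\cP$, and let
$\theta$ be $\pi$ or an effective perturbation of $\pi$. Let $F$ be an additive
edge of $\Delta\cP$, let $i\ne j$ be the indices for which $p_i(F)$ and
$p_j(F)$ are proper intervals, and let $E\subseteq F$ be a segment. If $\theta$
is affine with slope $c$ on $\intr p_i(E)$, then $\theta$ is affine with slope
$c$ on $\intr p_j(E)$.
\end{theorem}

We first prove a stronger statement, which does not assume that $\theta$ is
affine anywhere. Let $k$ be the third index, so that $F$ lies on a line
$p_k=t$.

\begin{proposition}\label{prop:constant}
Let $F$ be an additive edge, and let $\theta\colon\R\to\R$ be any function with
$\epsilon|\Delta\theta|\le\Delta\pi$ for some $\epsilon>0$. Then $\Delta\theta$
is constant on $\relint F$.
\end{proposition}

\begin{proof}
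Choose a face $G\supseteq F$ with $\Delta\pi_G=0$ on $F$. If $G=F$, then
$\Delta\pi$, and hence $\Delta\theta$, vanishes on $\relint F$.

Otherwise $G$ is a polygon with edge $F$. Let $h\to0$ with the sign that
$p_k-t$ has on $\intr G$, and fix $w\in\relint F$. The points $w+hd$, $w+he$,
and $w+hd+he$ tend to $w$ and lie strictly on the same side of $F$ as $G$, so
they are eventually in $\intr G$. At these points $\Delta\pi$ tends to
$\Delta\pi_G(w)=0$, and therefore $\Delta\theta$ tends to $0$. By
\eqref{eq:identity},
\[
  \sigma_k\bigl(\theta(t)-2\theta(t+h)+\theta(t+2h)\bigr)
  \longrightarrow\Delta\theta(w).
\]
The left-hand side does not depend on $w$, so neither does its limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Put $\varphi(x)=\theta(x)-cx$. Then $\Delta\varphi=\Delta\theta$, which is
constant on $\relint E$ by Lemma~\ref{lem:slack} and
Proposition~\ref{prop:constant}. On $\relint E$, the function
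$\varphi\circ p_i$ is constant by hypothesis, and $\varphi\circ p_k=\varphi(t)$.
By \eqref{eq:three}, $\varphi\circ p_j$ is constant there too. So
$\theta(x)-cx$ is constant on $p_j(\relint E)=\intr p_j(E)$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1,font=\small]
  \fill[green!12] (-3.6,0) rectangle (2.8,2.3);
  \draw[very thick] (-3.6,0)--(2.8,0) node[right]{$F$};
  \node at (2.4,1.95){$G$};
  \draw[dashed] (0,0)--(0,.8)--(-.8,1.6)--(-.8,.8)--cycle;
  \fill (0,0) circle(1.5pt) node[below]{$(x,t)$};
  \fill (0,.8) circle(1.5pt) node[right]{$(x,t+h)$};
  \fill (-.8,.8) circle(1.5pt) node[left]{$(x-h,t+h)$};
  \fill (-.8,1.6) circle(1.5pt) node[above]{$(x-h,t+2h)$};
\end{tikzpicture}
\caption{The parallelogram for a horizontal edge $F$. One corner lies on $F$,
and the other three approach it from inside $G$.}
\label{fig:parallelogram}
\end{figure}

\begin{example}
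Let $F$ lie on the line $y=t$, with $G$ above it, as in
Figure~\ref{fig:parallelogram}. Take $d=(0,1)$ and $e=(-1,1)$. Then
\eqref{eq:identity} rearranges to
\begin{multline*}
  \theta(x+t)-\theta(x)=2\theta(t+h)-\theta(t+2h)\\
  -\Delta\theta(x,t+h)-\Delta\theta(x-h,t+h)+\Delta\theta(x-h,t+2h).
\end{multline*}
The second line tends to $0$ as $h\downarrow0$, and $2\theta(t+h)-\theta(t+2h)$
does not involve $x$. This answers the question that opened the paper.
\end{example}

\begin{remark}\label{rem:lipschitz}
The Lipschitz estimate \cite[Lemma 6.4]{V} is not needed above, but it follows
directly from Lemma~\ref{lem:slack}. Suppose that $\pi$ is continuous from the
right at $0$; the other side is symmetric. Let $L$ bound the absolute values of
the slopes of $\pi$. If $h>0$ is smaller than the first positive breakpoint and
$\pi$ is continuous on $[x,x+h]$, then
\[
  \epsilon\,|\theta(x+h)-\theta(x)|
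  =\epsilon\,|\theta(h)-\Delta\theta(x,h)|
  \le 2\pi(h)+\pi(x)-\pi(x+h)\le 3Lh .
\]
So $\theta$ is Lipschitz on every interval on which $\pi$ is continuous, and it
has one-sided limits everywhere. For continuous $\pi$,
Theorems~\ref{thm:direct} and~\ref{thm:edge} therefore extend to the closed
intervals.
\end{remark}

\section{Correctness of the extremality test}\label{s:test}

We now derive the test of \cite[section 7]{V}, with no assumption at the
origin. The constructions in this section are not new. The perturbation in
Theorem~\ref{thm:test}(a) is that of \cite[Lemma 4.8]{I}, part (b) corresponds
to \cite[Theorem 4.11]{I}, and Lemma~\ref{lem:effective} is
\cite[Theorem 3.1]{facets}. We include proofs so that the test rests only on
the present text.

Each additive edge $F$ defines two \emph{moves} $p_i(w)\mapsto p_j(w)$,
$w\in\relint F$, one for each order of $i$ and $j$. They have the form
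$x\mapsto x\pm t$ or $x\mapsto t-x$, with $t\in B$. The \emph{covered set}
$\cC\subseteq\R$ consists of the points that can be reached by finitely many
moves from the intervals $\intr p_m(F)$ of the two-dimensional additive faces
$F$. It is open and $\Z$-periodic. Link two maximal intervals of $\cC$ if they
differ by an integer translation, are joined by a move, or contain two of the
intervals $\intr p_m(F)$ of one such face. The resulting equivalence classes
are the \emph{connected covered components}.

Let $V$ be the space of $\Z$-periodic functions that are affine on each maximal
interval of $\cC$, with one slope for each connected covered component. By
Theorems~\ref{thm:direct} and~\ref{thm:edge}, and induction on the number of
moves, every effective perturbation lies in $V$.

Now assume that $B\subseteq\frac1q\Z$. Then all vertices of $\Delta\cP$ lie in
$\frac1q\Z^2$. Hence the intervals $\intr p_m(F)$ and the domains of the moves
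have their ends in $\frac1q\Z$, and the moves preserve this grid. It follows
that each open interval between consecutive grid points is contained in $\cC$
or disjoint from it. If $\cC$ is dense, then
$\R\setminus\cC\subseteq\frac1q\Z$. In that case $V$ is finite-dimensional, and
its members are piecewise linear over the complex $\cP'$ with breakpoints
$B\cup(\R\setminus\cC)$.

\begin{theorem}\label{thm:test}
Let $\pi$ be a piecewise linear minimal valid function with rational
breakpoints.
\begin{enumerate}
\item[(a)] If $\cC$ is not dense, then $\pi$ is not extreme.
\item[(b)] If $\cC$ is dense, then the effective perturbations are exactly the
  $\theta\in V$ that satisfy $\theta(f)=0$ and
  \begin{equation}\label{eq:system}
    \Delta\theta_G(v)=0\quad\text{for all $G\in\Delta\cP'$ and all vertices
    $v$ of $G$ with $\Delta\pi_G(v)=0$.}
  \end{equation}
  Thus $\pi$ is extreme if and only if this linear system, which is finite by
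  periodicity, has only the zero solution.
\end{enumerate}
\end{theorem}

Part (a) is \cite[Theorem 7.1]{V}. In part (b), one can use slopes and jumps as
coordinates. If $\pi$ is continuous from one side at the origin, then by
Remark~\ref{rem:lipschitz} only the jumps at which $\pi$ also jumps are needed.
These are the unknowns used in \cite{V}.

Both parts follow from one criterion. If $\theta$ is Lipschitz on each
component of $\R\setminus B$, then $\Delta\theta|_{\relint G}$ has a Lipschitz
extension $\Delta\theta_G$ to each face $G$.

\begin{lemma}\label{lem:effective}
Let $\theta$ be $\Z$-periodic and Lipschitz on each component of
$\R\setminus B$, with $\theta(f)=0$. Suppose that, on every face $G$, the
function $\Delta\theta_G$ vanishes wherever $\Delta\pi_G$ does. Then $\theta$
is an effective perturbation.
\end{lemma}

\begin{proof}
Fix a face $G$. Write $w\in G$ as a convex combination of the vertices, and let
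$\mu$ be the total weight of those at which $\Delta\pi_G>0$. Then
$\Delta\pi_G(w)\ge a\mu$ for some $a>0$ depending only on $G$. If $\Delta\pi_G$
vanishes at some vertex, then shifting the weight $\mu$ to that vertex gives a
zero of $\Delta\pi_G$, and so of $\Delta\theta_G$, within distance
$\mu\diam G$ of $w$. If not, then $\mu=1$. In both cases
$|\Delta\theta_G(w)|\le b\mu$ for some $b$ independent of $w$.

There are finitely many faces modulo $\Z^2$, so
$\epsilon|\Delta\theta|\le\Delta\pi$ for some $\epsilon>0$. Hence
$\pi^\pm=\pi\pm\epsilon\theta$ are subadditive. Evaluating the inequality at
$(0,0)$ and at $(x,f-x)$ gives $\theta(0)=0$ and $\theta(x)+\theta(f-x)=0$.
Finally, $\pi^\pm$ are bounded, so $\pi^\pm(x)\ge\pi^\pm(nx)/n\to0$ as
$n\to\infty$. Thus $\pi^\pm$ satisfy \eqref{eq:minimal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Since $\Delta\pi_G$ is affine and nonnegative on $G$, its zero set is empty or
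a face of $G$. That face is additive by definition.

(a) We have $f\in B$. Otherwise $\pi$ would be affine near its maximum point
$f$, so it would equal $1$ near $f$ and $0$ near $0$, and subadditivity would
force $\pi=0$.

Let $\psi$ be a nonzero odd Lipschitz function of period $1/q$, such as a sine
wave. It vanishes on $\frac1q\Z$. Put $\theta=0$ on $\cC$ and $\theta=\psi$
elsewhere. On each closed grid interval $\theta$ equals $0$ or $\psi$, and the
second case occurs. So $\theta$ is nonzero, Lipschitz, $\Z$-periodic, and zero
on $\frac1q\Z$, in particular at $f$. By Lemma~\ref{lem:effective} and
continuity, it suffices to show that $\Delta\theta=0$ on the relative interior
of each additive face $F$.

If $F$ is a vertex or a polygon, all three terms in \eqref{eq:three} vanish
there. If $F$ is an edge on the line $p_k=t$ and $w\in\relint F$, then
$\theta(t)=\psi(t)=0$, and $p_i(w)$ and $p_j(w)$ are both in $\cC$ or both
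outside it. So $\Delta\theta(w)$ equals $0$ or $\Delta\psi(w)$. The latter is
also $0$, because $\psi(x+t)=\psi(x)$ and $\psi(t-x)=-\psi(x)$.

(b) An effective perturbation lies in $V$, vanishes at $f$, and satisfies
\eqref{eq:system} by Lemma~\ref{lem:slack}. Conversely, let $\theta\in V$ solve
the system. For $G\in\Delta\cP'$, the function $\Delta\theta_G$ is affine and
vanishes at the vertices of the zero set of $\Delta\pi_G$, hence on all of that
set. Now apply Lemma~\ref{lem:effective} with $\cP'$ in place of $\cP$.
\end{proof}

\end{document}
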